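# Maintaining without completeness: Frame consequence in the logic of knowing how with intermediate constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang axiomatized a ternary operator expressing that an agent knows how to achieve a goal while maintaining a constraint. Their canonical model contains states that no formula can tell apart. We ask whether completeness survives the addition of axioms, read as conditions on ability maps. For Wang's binary operator it always does, and frame consequence is decidable. For the ternary operator, every finitely axiomatized extension is still decidable. However, frame consequence is $\Pi^0_1$-complete over finite maps, $\Pi^1_2$-complete over maps with countably many actions, and many-one equivalent to validity in full second-order logic when the number of actions is unrestricted. Each lower bound holds for one fixed axiom in the binary language and for conclusions with a single intermediate constraint.

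## 1 Introduction

The logic of goal-directed knowing how [15,16] has formulas $\mathcal{K}h(\psi,\varphi)$, saying that one plan is guaranteed to lead from all $\psi$-states to $\varphi$-states. Its models are labelled transition systems, also called ability maps. Li and Wang [10] introduced $\mathcal{K}hm(\psi,\chi,\varphi)$, which also requires the intermediate states to satisfy $\chi$, and gave a complete proof system $\mathbb{SKHM}$. Later work treats decidability [9], bisimulation [5] and model checking [4]. Satisfiability for the binary operator is now known to be NP-complete [1].

The two completeness proofs differ in one respect. For $\mathcal{K}h$, the states of the canonical model are maximal consistent sets. For $\mathcal{K}hm$, each such set is copied many times, and the copies carry markers recording how they were reached. This is done because the language cannot name the set of states reached halfway through a plan.

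Markers do no harm in the basic system, but they matter once we add an axiom. An ability map validates an axiom only if the axiom holds of *all* sets of states, including those that separate the copies. Consider the axiom saying that no single action achieves anything new:
$$\mathtt{IDLE}\qquad \mathcal{K}hm(p,\bot,q)\to\mathcal U(p\to q).$$
On a map validating it, no longer plan achieves anything new either. We will see that $\mathbb{SKHM}+\mathtt{IDLE}$ cannot prove this. Informally, a first action may unlock a switch and a second may use it, while no formula mentions the lock.

How much can be lost in this way? As far as we know, this question has not been considered. We answer it by determining the complexity of *frame consequence*: is $\beta$ valid on every map on which $\alpha$ is valid?

| Ability maps | Binary language | Ternary language |
|---|---|---|
| finite | decidable | $\Pi^0_1$-complete |
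| countably many actions, as in [10] | decidable | $\Pi^1_2$-complete |
| any set of actions | decidable | many-one equivalent to second-order validity |

The closest earlier result is Thomason's reduction of second-order logic to frame consequence in ordinary modal logic [13]; see also [7], and [3] for a decidable incomplete logic. Those constructions rely on nested modalities. Here nesting can be eliminated, and finitely many letters give only finitely many inequivalent formulas. Elsewhere such restrictions guarantee completeness. Locally tabular normal modal logics are complete for finite Kripke frames. Non-iterative axioms are complete for neighbourhood frames, by Lewis's theorem [8]. Extensions of Boolean contact logic are complete by filtration [2]. Our positive result for $\mathcal{K}h$ is an easy argument of this last kind. The main contribution is the right-hand column of the table.

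Section 2 recalls the logic. Section 3 shows which forms of completeness survive new axioms. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes with open questions.

## 2 The Logic

**Definition 1 (Language).** Over a countably infinite set of letters, $\mathbf L_{Khm}$ is given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\mathcal{K}hm(\varphi,\varphi,\varphi).$$
Put $\mathcal{K}h(\psi,\varphi):=\mathcal{K}hm(\psi,\top,\varphi)$ and $\mathcal U\varphi:=\mathcal{K}h(\neg\varphi,\bot)$. An *intermediate constraint* is an occurrence of a middle argument other than $\top$. The binary language $\mathbf L_{Kh}$ consists of the formulas without intermediate constraints.

**Definition 2 (Frame and model).** A *frame* $\mathcal F$ consists of a non-empty set $S$ of states, a set $\Sigma$ of actions, and a relation $R_a\subseteq S\times S$ for each $a\in\Sigma$. It is *standard* if $\Sigma$ is countable, and *finite* if $S$ and $\Sigma$ are finite. A *model* is a frame with a valuation.

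**Definition 3 (Semantics).** For $X,C,Y\subseteq S$, write $K(X,C,Y)$ if there is a plan $a_1\cdots a_n$, with $n\ge0$, for which the sets $X_0=X$ and $X_i=R_{a_i}[X_{i-1}]$ satisfy
$$X_{i-1}\subseteq\operatorname{dom}R_{a_i}\ \ (1\le i\le n),\qquad X_i\subseteq C\ \ (0<i<n),\qquad X_n\subseteq Y.$$
The formula $\mathcal{K}hm(\psi,\chi,\varphi)$ is true at every state if $K$ holds of the truth sets of $\psi,\chi,\varphi$. Otherwise it is true at none. The Boolean clauses are as usual.

This is the semantics of [10], with strong executability expressed through images. The operator $\mathcal U$ is the universal modality. The relation $K$ is antitone in its first argument and monotone in the other two.

We write $X\rhd Y$ for $K(X,S,Y)$. This is a preorder containing $\subseteq$, and $X\rhd\emptyset$ holds only for $X=\emptyset$. We write $X\Rightarrow Y$ if a plan of length at most one leads from $X$ into $Y$. This is equivalent to $K(X,\emptyset,Y)$.

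**Proposition 1.** *$K(X,C,Y)$ holds iff there is a chain $X=X_0\Rightarrow X_1\Rightarrow\dots\Rightarrow X_k=Y$, with $k\geq1$, whose inner sets $X_1,\dots,X_{k-1}$ are included in $C$.*

*Proof.* The successive images under a witness plan give a chain. Conversely, concatenate plans of length at most one that witness the links. By induction, the part belonging to the first $i$ links is executable on $X$, and its image lies in $X_i$. Every action but the last belongs to a link with $i<k$, so its image lies in $C$. □

A *flat atom* is a $\mathcal{K}hm$-formula with Boolean arguments.

**Proposition 2.** *Every formula is effectively equivalent to a Boolean combination of letters and flat atoms in the same letters.*

*Proof.* An innermost modal subformula $\kappa$ of $\varphi$ is a flat atom, and its truth value is the same at all states. So $\varphi$ is equivalent to $(\kappa\wedge\varphi[\top/\kappa])\vee(\neg\kappa\wedge\varphi[\bot/\kappa])$. Apply induction on the number of modal operators. □

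For Boolean formulas we freely use set notation. Thus $\cup,\cap,\setminus$ and complement denote Boolean connectives, $X\subseteq Y$ abbreviates $\mathcal U(X\to Y)$, and $X\rhd Y$ abbreviates $\mathcal{K}h(X,Y)$. A frame *validates* a formula if it is true at all states under all valuations. For formulas written in set notation, this means that the statement holds whichever sets are assigned to its letters.

The systems $\mathbb{SKH}$ for $\mathbf L_{Kh}$ and $\mathbb{SKHM}$ for $\mathbf L_{Khm}$ each have finitely many axioms beyond the tautologies. Their rules are modus ponens, necessitation for $\mathcal U$, and uniform substitution. We need only the following published result.

**Fact [15,10].** *With a countably infinite supply of actions, $\mathbb{SKH}$ and $\mathbb{SKHM}$ are sound and strongly complete for models in their respective languages.*

The soundness proofs do not depend on the number of actions. We write $\mathbb{SKH}+\Lambda$ and $\mathbb{SKHM}+\Lambda$ for the systems with extra axioms $\Lambda$, to which all rules apply.

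**Definition 4 (Frame consequence).** Write $\alpha\models_{\rm all}\beta$ if every frame validating $\alpha$ validates $\beta$. The relations $\models_{\rm std}$ and $\models_{\rm fin}$ are defined in the same way over standard and finite frames.

## 3 Completeness and Incompleteness

In either language, a *$\Lambda$-model* is a model in which all substitution instances of members of $\Lambda$ are true everywhere. Its frame need not validate $\Lambda$.

**Proposition 3.** *In either language, $\beta$ is derivable with extra axioms $\Lambda$ iff it is true throughout every $\Lambda$-model.*

*Proof.* In a $\Lambda$-model, the formulas all of whose instances are true everywhere include the axioms and are closed under the rules. Conversely, if $\beta$ is not derivable, then $\{\neg\beta\}\cup\{\mathcal U\lambda:\lambda\text{ an instance of a member of }\Lambda\}$ is consistent in the basic system. Apply the Fact. □

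We next build finite quotients, using product actions as in the canonical model of [15]. Let $\Pi$ be a finite partition of the states of $\mathcal F$, and identify sets of cells with their unions. Let $\rho$ be $\Rightarrow$ or $\rhd$. The frame $\mathcal F[\Pi,\rho]$ has $\Pi$ as its set of states. It has an action with relation $X\times Y$ for each pair of non-empty $X,Y\subseteq\Pi$ with $X\,\rho\,Y$ in $\mathcal F$.

Both choices of $\rho$ contain $\subseteq$, are antitone on the left and monotone on the right, and relate no non-empty set to $\emptyset$. Hence
$$X\Rightarrow Y\text{ in }\mathcal F[\Pi,\rho]\quad\text{iff}\quad X\,\rho\,Y\text{ in }\mathcal F.\tag{1}$$

**Theorem 1.** *For every $\Lambda\subseteq\mathbf L_{Kh}$, the system $\mathbb{SKH}+\Lambda$ is complete for its finite frames. On $\mathbf L_{Kh}$, the three frame consequence relations coincide with derivability and are decidable.*

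*Proof.* Suppose that $\beta$, with $k$ letters, is not derivable. Take a $\Lambda$-model $(\mathcal F,V)$ refuting it. Let $\Pi_0$ partition the states according to the truth values of those letters.

By (1), Proposition 1 and transitivity, $\rhd$ in $\mathcal F[\Pi_0,\rhd]$ agrees with $\rhd$ in $\mathcal F$ on unions of cells. Each such union is defined by a Boolean formula. So evaluating an $\mathbf L_{Kh}$-formula under any valuation on the quotient amounts to evaluating one of its substitution instances in $(\mathcal F,V)$.

The quotient therefore validates $\Lambda$ and refutes $\beta$. It has at most $2^k$ states, which gives decidability. □

With intermediate constraints, we can still obtain finite *models*.

**Theorem 2.** *For every $\Lambda\subseteq\mathbf L_{Khm}$, the system $\mathbb{SKHM}+\Lambda$ is complete for finite $\Lambda$-models. It is decidable if $\Lambda$ is finite.*

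*Proof.* Take $(\mathcal F,V)$ and $\Pi_0$ as above. For each triple of unions of cells satisfying $K$, fix a chain as in Proposition 1. Refine $\Pi_0$ to a finite partition $\Pi$ so that all sets in these chains are unions of $\Pi$-cells.

By (1), the chosen chains survive in $\mathcal F[\Pi,\Rightarrow]$, and every chain of that frame is a chain of $\mathcal F$. So the two frames agree about $K$ on unions of $\Pi_0$-cells. Keep the valuation of the letters of $\beta$ and make all other letters false. This gives a finite $\Lambda$-model refuting $\beta$.

For finite $\Lambda$, we can decide whether such a finite model is a $\Lambda$-model, since only finitely many Boolean substitutions need checking. Thus theorems and non-theorems are both recursively enumerable. □

The refinement creates sets that no formula defines, and the axioms may fail of them. This cannot be avoided.

**Theorem 3.** *The system $\mathbb{SKHM}+\mathtt{IDLE}$ is not complete for any class of frames. It has continuum many extensions with exactly the same frames.*

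*Proof.* For $n\ge2$, let $\gamma_n$ say that $p_1,\dots,p_n$ partition $S$ into non-empty sets and that $S\rhd S\setminus p_i$ for each $i$. On a frame validating $\mathtt{IDLE}$, the relation $\Rightarrow$ is inclusion. By Proposition 1, so is $\rhd$. Such a frame validates every $\neg\gamma_n$.

Let $\mathcal M_n$ have states $\{1,\dots,n\}\times\{0,1\}$. Make $p_i$ true on the cell $C_i=\{i\}\times\{0,1\}$, and make all other letters false. With $L=\{1,\dots,n\}\times\{1\}$, the actions are
$$R_a=S\times L,\qquad R_{b_i}=L\times(S\setminus C_i).$$
The definable sets are the unions of cells. On a non-empty definable set only $a$ is executable, and the only definable superset of $L$ is $S$. So all instances of $\mathtt{IDLE}$ are true.

The images of $S$ under executable plans are $S$, $L$ and the sets $S\setminus C_i$. Hence a non-empty definable $X$ satisfies $S\rhd S\setminus X$ iff it is a single cell. It follows that $\gamma_n$ is true in $\mathcal M_n$, while every instance of $\gamma_k$ with $k\ne n$ is false.

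By Proposition 3, the systems $\mathbb{SKHM}+\mathtt{IDLE}+\{\neg\gamma_n:n\in J\}$, for $J\subseteq\{2,3,\dots\}$, are pairwise distinct. They all have the same frames. □

## 4 Upper Bounds

In ordinary modal logic, validity need not pass to elementary subframes [14]. Here it does, provided we regard a frame as a first-order structure with one binary relation per action, so that subframes keep all the actions.

**Proposition 4.** *If $\mathcal F_0$ is an elementary subframe of $\mathcal F$ and $\mathcal F$ validates $\alpha$, then $\mathcal F_0$ validates $\alpha$.*

*Proof.* We may assume that $\alpha$ has the form given by Proposition 2. For a plan $\sigma$ and a flat atom $\kappa$, the statement that $\sigma$ witnesses $\kappa$ is a first-order sentence $w_{\sigma,\kappa}$. It is a conjunction of sentences of the forms
$$\forall x\,(\psi(x)\to\eta(x)),\qquad\forall x\forall y\,(\psi(x)\wedge\zeta(x,y)\to\chi(y)).$$
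Here $\psi,\chi$ are Boolean combinations of letters, and $\eta,\zeta$ mention only the transition relations. Consequently:

$(*)$ The truth of $w_{\sigma,\kappa}$ is preserved when a model is restricted to an elementary subframe.

Suppose that $(\mathcal F_0,V_0)$ refutes $\alpha$ at $x$. The elementary diagrams of $\mathcal F$ and of $(\mathcal F_0,V_0)$ are jointly consistent. Indeed, by elementarity, any finite part of the first can be satisfied in $\mathcal F_0$ by reinterpreting the names of elements outside $\mathcal F_0$. Compactness gives a model $(\mathcal F_1,V_1)$ with
$$\mathcal F_0\preceq\mathcal F\preceq\mathcal F_1,\qquad(\mathcal F_0,V_0)\preceq(\mathcal F_1,V_1).$$
Let $V$ be the restriction of $V_1$ to $\mathcal F$. It extends $V_0$.

If $w_{\sigma,\kappa}$ holds in $(\mathcal F_0,V_0)$, then it holds in $(\mathcal F_1,V_1)$, and hence in $(\mathcal F,V)$ by $(*)$. The converse is another application of $(*)$. So $(\mathcal F_0,V_0)$ and $(\mathcal F,V)$ satisfy the same flat atoms, and $(\mathcal F,V)$ refutes $\alpha$ at $x$. □

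**Proposition 5.** *If $\alpha\not\models_{\rm std}\beta$, then a standard frame with countably many states validates $\alpha$ and refutes $\beta$.*

*Proof.* Take a standard model refuting $\beta$ at $x$ whose frame validates $\alpha$. Its first-order language is countable, so it has a countable elementary submodel containing $x$. This submodel satisfies the same sentences $w_{\sigma,\kappa}$, and so refutes $\beta$. Its frame validates $\alpha$ by Proposition 4. □

**Theorem 4.** *The relation $\models_{\rm fin}$ is $\Pi^0_1$, the relation $\models_{\rm std}$ is $\Pi^1_2$, and $\models_{\rm all}$ is many-one reducible to validity in full second-order logic.*

*Proof.* First apply Proposition 2 to $\alpha$ and $\beta$. Validity on a given finite frame is decidable by Proposition 1, which gives the first claim.

For the second, code countable standard frames and valuations by sets of natural numbers. Plans and finite paths are coded by numbers, so the truth of a flattened formula is uniformly arithmetical in these codes. By Proposition 5, $\alpha\not\models_{\rm std}\beta$ says that there are a coded frame and a valuation refuting $\beta$ such that every valuation on that frame makes $\alpha$ true everywhere. This is $\Sigma^1_2$.

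For the third, use structures with sorts for states, actions and natural numbers, the last characterized by the second-order Peano axioms. A chain is coded by a number and a subset of $\mathbb N\times S$. By Proposition 1, $K$ is second-order definable, and hence so is validity on the frame. □

## 5 Lower Bounds

We interpret first-order logic together with one second-order condition. For a binary relation $E$, write $E(y)=\{x:E(x,y)\}$.

**Definition 5.** A structure with domain $A$ and binary relations $P,Q$ is *covered* if for every $X\subseteq A$ there is $y\in A$ with $P(y)\subseteq X\subseteq Q(y)$.

Let
$$\xi_n:=\exists v_0\cdots\exists v_n\Big(\mathrm{Zero}(v_0)\wedge\bigwedge_{i<n}\mathrm{Succ}(v_i,v_{i+1})\wedge\mathrm{Mark}(v_n)\Big).$$
The next proposition collects classical encodings. Part (a) is a form of Trakhtenbrot's theorem, and part (c) uses the idea of Hintikka's reduction [6].

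**Proposition 6.** *There are first-order sentences $\theta_a,\theta_b,\theta_c$, in finite relational vocabularies with equality, with the following properties.*

*(a) The set of $n$ for which $\theta_a\wedge\xi_n$ has a finite covered model is $\Sigma^0_1$-hard.*

*(b) All covered models of $\theta_b$ are countable, and the set of $n$ for which $\theta_b\wedge\xi_n$ has a covered model is $\Sigma^1_2$-hard.*

*(c) $\theta_c\wedge\xi_n$ has a covered model iff $n$ codes a satisfiable sentence of full second-order logic.*

*Proof.* Each sentence says that exactly one element $e$ is marked. Operations are represented by their graphs, and Zero and Succ have their usual definitions.

(a) Take a relational $\Sigma_1$-formula $\eta(x)$ of arithmetic, with bounded quantifiers bounded by variables, that defines a $\Sigma^0_1$-complete set. Then $\eta(n)$ is true iff it holds in some finite initial segment of $\mathbb N$ containing $n$. Let $\theta_a$ state the order axioms, the recursion clauses for addition and multiplication as far as their values exist, and $\eta(e)$. Let it also say that $P$ is empty and $Q$ is total, which makes covering automatic.

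(b) By Kleene's normal form [12], a $\Sigma^1_2$-complete set can be written as
$$H=\{n:\text{for some }Z\subseteq\mathbb N,\text{ the relation }\prec_{n,Z}\text{ is well-founded}\},$$
where $\prec_{n,Z}$ is defined by a fixed arithmetical formula. Let $\theta_b$ contain the finite theory $\mathrm{PA}^-$ of non-negative parts of discretely ordered rings, and let its vocabulary include a predicate $Z$. Let $\sqsubset$ consist of the pairs $(2x,2y)$ with $x<y$ and the pairs $(2x+1,2y+1)$ with $x\prec_{e,Z}y$. Add the definitions
$$P(0)=Q(0)=\emptyset,\qquad P(y+1)=\{y\},\qquad Q(y+1)=\{x:x\not\sqsubset y\}.$$
Now $P(y+1)\subseteq X\subseteq Q(y+1)$ says that $y$ is a $\sqsubset$-minimal element of $X$. So a model is covered iff both $<$ and $\prec_{e,Z}$ are well-founded. A well-ordered model of $\mathrm{PA}^-$ is isomorphic to $\mathbb N$. Thus covered models are countable, and one satisfying $\xi_n$ exists iff $n\in H$.

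(c) There is a monadic second-order sentence whose models are, up to isomorphism, the structures $(V_\lambda,\in)$ with $\lambda>\omega$ a limit ordinal (cf. [11]). It states extensionality, second-order foundation and separation, and the existence of $\omega$ and of successors of ordinals. It also states that the cumulative hierarchy is defined up to each ordinal and exhausts the universe.

Conjoin the first-order statement that $e$ is a natural number coding a second-order sentence with a full model. Each such $V_\lambda$ evaluates full second-order satisfaction correctly for the structures it contains, and every structure belongs to some such $V_\lambda$.

Relativize the resulting sentence to a unary predicate $W$, and require
$$P(y)\subseteq W,\qquad Q(y)=P(y)\cup(A\setminus W).$$
Covering now says that every subset of $W$ is some $P(y)$. Replace the set quantifiers by first-order quantifiers over these names $y$. This gives $\theta_c$. Any structure on $W$ extends to a covered one by adding names for its subsets, so (c) follows. □

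We now simulate covered structures in frames. The difficulty is that an axiom only quantifies universally over sets, whereas we need existential witnesses. Suppose that a plan leads from one set to another, and that no such plan can avoid a region $m$. Then some intermediate set meets $m$. That set is the witness, and the axioms can force it to represent an element of the structure.

A second difficulty is that our language has no constants. We use a formula $\delta$ that has exactly one solution in the intended frame.

**The formulas.** Fix a sentence $\theta$ as in Proposition 6. Skolemize it and replace the Skolem functions by their graphs. This gives a finite relational vocabulary $\tau$ such that the models of $\theta$ are exactly the reducts of the models of
$$\forall\bar x\,\theta_0\ \wedge\ \bigwedge_{E\in\tau_\exists}\forall\bar x\,\exists y\,E(\bar x,y).\tag{2}$$
Here $\theta_0$ is quantifier-free, and $\tau_\exists\subseteq\tau$ consists of new symbols. By repeating arguments or adding dummy ones, we may assume that all symbols have arity at least two.

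Let $I$ be the set of pairs $(E,i)$ with $E\in\tau\setminus\{P\}$ and $1\le i<\operatorname{arity}(E)$. Put $q=(Q,1)$. Take letters $d_\iota$ for $\iota\in I$, followed by letters $s,m,t,u$, and list them in this order as $b_0,\dots,b_\ell$. Put $D=\bigcup_{\iota\in I}d_\iota$.

Let $\delta$ say that $b_0,\dots,b_\ell$ partition $S$ into non-empty sets and that
$$S\setminus b_i\ \rhd\ S\setminus b_{i+1}\qquad\text{for all }i<\ell.$$
Elements will be represented by *points*, and tuples by Boolean terms:
$$\mathrm{pt}(x):=\ x\subseteq D\ \wedge\ \bigwedge_{\iota\in I}(x\cap d_\iota\neq\emptyset)\ \wedge\ (x\cup m\rhd D\cup t),$$
$$\langle x_1,\dots,x_k\rangle_E:=\ s\cup\bigcup_{i=1}^k(x_i\cap d_{(E,i)})\qquad(E\ne P,\ \operatorname{arity}(E)=k+1).$$
Translate quantifier-free formulas by treating variables as fresh letters and equality as equality of sets, and by putting
$$E(\bar x,y)^*:=\ \langle\bar x\rangle_E\rhd y\cup m\quad(E\neq P),\qquad P(x,y)^*:=\ \neg\big(y\cup m\rhd(D\setminus x)\cup t\big).$$
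Write $\mathrm{pt}(\bar x)$ for the conjunction of the formulas $\mathrm{pt}(x_i)$. Let $\alpha_\theta\in\mathbf L_{Kh}$ be the implication from $\delta$ to the conjunction of the following formulas.

- **(A1)** $\mathrm{pt}(x)\wedge\mathrm{pt}(y)\to(x=y)\vee(x\cap y=\emptyset)$.
- **(A2)** $(s\rhd z)\wedge(z\rhd D\cup t)\wedge(z\cap m\ne\emptyset)\to(m\subseteq z)\wedge\mathrm{pt}(z\setminus m)$.
- **(A3)** $\mathrm{pt}(\bar x)\to(\langle\bar x\rangle_E\rhd D\cup t)$, for each $E\in\tau_\exists$.
- **(A4)** $(z\subseteq d_q)\to(z\cup s\rhd z\cup t)$.
- **(A5)** $\mathrm{pt}(\bar x)\to\theta_0^*$, where $\bar x$ lists the variables of $\theta_0$.

Finally, writing $\xi_n=\exists\bar v\,\xi'_n$ with $\xi'_n$ quantifier-free, put
$$\beta_n:=\ \delta\wedge\mathrm{pt}(\bar v)\wedge(\xi_n')^*\ \to\ \mathcal{K}hm(s,\neg m,D\cup t).$$
The displayed $\neg m$ is the only intermediate constraint in the construction.

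**Lemma 1.** *If a frame with state set $S$ validates $\alpha_\theta$ but not $\beta_n$, then $\theta\wedge\xi_n$ has a covered model of size at most $|S|$.*

*Proof.* Fix a valuation refuting $\beta_n$, and keep its values for $b_0,\dots,b_\ell$. Since $\delta$ is true, (A1)–(A5) hold for all values of their other letters. Let $A$ be the set of all $x\subseteq S$ satisfying $\mathrm{pt}(x)$.

*Claim.* If $s\subseteq X$, $Y\subseteq D\cup t$ and $X\rhd Y$, then $X\rhd y\cup m\rhd Y$ for some $y\in A$.

Take a chain from $X$ to $Y$. If none of its inner sets met $m$, we would have $K(X,S\setminus m,Y)$. Monotonicity would give $K(s,S\setminus m,D\cup t)$, which is false because $\beta_n$ is refuted. So some inner set $z$ meets $m$. We have $X\rhd z\rhd Y$, and hence $s\rhd z\rhd D\cup t$. By (A2), $z=y\cup m$ for some $y\in A$. This proves the claim.

The set $A$ is non-empty, since it contains the values of $\bar v$. Its members are non-empty, and they are pairwise disjoint by (A1). So $|A|\le|S|$.

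Interpret each symbol of $\tau$ on $A$ by its translation. The universal part of (2) holds by (A5). The remaining conjuncts hold by (A3) and the claim. The values of $\bar v$ witness $\xi_n$.

It remains to check covering. Given $\mathcal X\subseteq A$, put $z=d_q\cap\bigcup\mathcal X$. By (A4) and the claim, there is $y\in A$ with
$$z\cup s\ \rhd\ y\cup m\ \rhd\ z\cup t.$$
If $x\in\mathcal X$, then $\langle x\rangle_Q\subseteq z\cup s$, so $Q(x,y)$ holds. If $x\in A\setminus\mathcal X$, then $z\subseteq D\setminus x$ by (A1). Thus $y\cup m\rhd(D\setminus x)\cup t$, so $P(x,y)$ fails. Hence $P(y)\subseteq\mathcal X\subseteq Q(y)$. □

**Lemma 2.** *If $\theta\wedge\xi_n$ has a covered model with domain $A$, then some frame validates $\alpha_\theta$ but not $\beta_n$. It can be chosen finite if $A$ is finite, and standard if $A$ is countable.*

*Proof.* Expand the model so that it satisfies (2). The states of the frame are the pairs in $A\times I$ and four further states, called *tags*. The *blocks* $B_0,\dots,B_\ell$ are the sets $A\times\{\iota\}$ and the singletons of the four tags, listed in the order of the corresponding letters. For now, each letter $b_i$ denotes $B_i$. The *column* of $y\in A$ is $\hat y=\{y\}\times I$.

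For non-empty $X,Y$, let $X\mapsto Y$ be an action with relation $X\times Y$. It is executable on a non-empty set exactly when that set is included in $X$, and the image is then $Y$. The frame has the following actions.

- *Order actions* $o_i:\ S\setminus B_i\mapsto S\setminus B_{i+1}$, for $i<\ell$.
- *Entry actions* $\langle\hat x_1,\dots,\hat x_k\rangle_E\mapsto\hat y\cup m$, whenever $E\notin\{P,Q\}$ and $E(x_1,\dots,x_k,y)$ holds.
- Further *entry actions* $(Q(y)\times\{q\})\cup s\mapsto\hat y\cup m$, for $y\in A$.
- *Exit actions* $\hat y\cup m\mapsto(P(y)\times\{q\})\cup t$, for $y\in A$.

The assertions about size are immediate.

*Step 1: the executable plans.* The domain of $o_i$ is disjoint from exactly one block. The domain of an entry or exit action is disjoint from at least three, since it contains only one tag. So on a non-empty set, $o_i$ can be followed only by $o_{i+1}$.

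The image of an order action contains at least three tags. Therefore a plan that leads from a non-empty set into a set with at most one tag uses no order action. Within such a plan, an entry action can be followed only by an exit action, and an exit action by nothing. For $X,Y\subseteq D$ we obtain:

- **(i)** $X\cup s\rhd Y\cup m$ iff some entry action has domain including $X\cup s$ and image included in $Y\cup m$.
- **(ii)** $X\cup m\rhd Y\cup t$ iff $X\subseteq\hat y$ and $P(y)\times\{q\}\subseteq Y$ for some $y\in A$.
- **(iii)** $K(s,S\setminus m,D\cup t)$ is false, since every plan from $s$ into $D\cup t$ is an entry action followed by an exit action.

*Step 2: the blocks are the only solution of $\delta$.* They are a solution, as the order actions show. Let $X_0,\dots,X_\ell$ be any solution.

For $i<\ell$, choose a plan from $S\setminus X_i$ into $S\setminus X_{i+1}$. It is not empty, because $\emptyset\ne X_{i+1}\subseteq S\setminus X_i$. The set $X_i$ includes every block disjoint from the domain of the first action. So each of the $\ell$ disjoint sets $X_0,\dots,X_{\ell-1}$ includes a block. There are only $\ell+1$ blocks, so none of these sets includes three.

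Each chosen plan therefore begins with an order action. By Step 1 it has the form $o_{j_i}o_{j_i+1}\cdots o_{k_i-1}$, with $j_i<k_i\le\ell$. This gives
$$B_{j_i}\subseteq X_i,\qquad X_{i+1}\subseteq B_{k_i}.$$
For $i+1<\ell$ we get $B_{j_{i+1}}\subseteq X_{i+1}\subseteq B_{k_i}$, and so $j_{i+1}=k_i$. Hence
$$0\le j_0<j_1<\dots<j_{\ell-1}<k_{\ell-1}\le\ell,$$
which forces $j_i=i$ and $k_i=i+1$. Thus $X_i=B_i$ for $0<i<\ell$. Also $X_\ell=B_\ell$, since $X_\ell$ is a non-empty subset of this singleton. The remaining set $X_0$ must be $B_0$.

*Step 3: the axioms.* By Step 2, it suffices to verify (A1)–(A5) with each $b_i$ denoting $B_i$.

By (ii), the points are exactly the columns. This gives (A1).

A code $\langle\hat x_1,\dots,\hat x_k\rangle_E$ contains a state with index $(E,1)$. So it can lie only in the domain of an entry action belonging to $E$. By (i), the translation of $E$ holds of columns exactly when $E$ holds of the corresponding elements, for every $E\ne P$. By (ii), the same is true of $P$. This gives (A5).

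For (A2), suppose that $z$ meets $m$ and that $s\rhd z\rhd D\cup t$. Then $m\subseteq z$, as $m$ is a singleton. A plan from $z$ into $D\cup t$ must begin with an exit action, so $z\subseteq\hat y\cup m$ for some $y$. By (i), $s\rhd z$ implies that $z$ includes a column. Therefore $z=\hat y\cup m$.

For (A3), choose a witness $y$ supplied by (2). Use the corresponding entry action and then the exit action of $y$.

For (A4), write $z=X\times\{q\}$. By covering, choose $y$ with $P(y)\subseteq X\subseteq Q(y)$. The $Q$-entry action of $y$, followed by its exit action, leads from $z\cup s$ into $z\cup t$.

So the frame validates $\alpha_\theta$. Assign to $\bar v$ the columns of witnesses for $\xi_n$. The antecedent of $\beta_n$ is then true, and its consequent is false by (iii). □

**Theorem 5.** *In $\mathbf L_{Khm}$:*

*(a) $\models_{\rm fin}$ is $\Pi^0_1$-complete;*

*(b) $\models_{\rm std}$ is $\Pi^1_2$-complete;*

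*(c) $\models_{\rm all}$ is many-one equivalent to validity in full second-order logic.*

*In each case the lower bound holds for one fixed premise in $\mathbf L_{Kh}$ and for conclusions with a single intermediate constraint.*

*Proof.* The upper bounds are Theorem 4. For the lower bounds, take $\theta=\theta_a,\theta_b,\theta_c$ respectively. The formula $\alpha_\theta$ does not depend on $n$, and $\beta_n$ is computable from $n$.

By Lemmas 1 and 2, $\beta_n$ fails to be a consequence of $\alpha_\theta$ over the relevant frames iff $\theta\wedge\xi_n$ has a covered model, which in case (a) must be finite. In case (b) we use that all covered models are countable. Now apply Proposition 6, taking negations of second-order sentences in case (c). □

**Remark.** Under $\delta$, both $s$ and $D\cup t$ are disjoint from $m$. So the lower bounds also hold if constraints must be met at the start and end of a plan as well. In particular, they do not use the ability of $\mathcal{K}hm(\psi,\bot,\varphi)$ to count steps.

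**Corollary 1.** *There is $\alpha\in\mathbf L_{Kh}$ such that the standard frames validating $\alpha$ have a decidable $\mathbf L_{Kh}$-theory, axiomatized by $\mathbb{SKH}+\alpha$, and a $\Pi^1_2$-complete $\mathbf L_{Khm}$-theory. The system $\mathbb{SKHM}+\alpha$ is decidable, and no recursively enumerable system axiomatizes the latter theory.*

*Proof.* Take $\alpha=\alpha_{\theta_b}$ and apply Theorems 1, 2 and 5. □

## 6 Conclusions

The markers in the canonical model of [10] reflect a real difference between the two knowing how operators. In the binary language, all reasoning from additional axioms is captured by the proof system and by finite frames. One intermediate constraint allows a formula to demand a set of states that it does not name. This makes frame consequence as hard as second-order logic when the number of actions is unrestricted. With countably many actions, Proposition 4 brings it down to exactly $\Pi^1_2$.

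Two questions remain open. First, is it decidable whether $\mathbb{SKHM}+\alpha$ is complete for its frames? Theorem 5 does not settle this, and the usual reductions through undecidable finitely axiomatized extensions are unavailable by Theorem 2. Second, Theorem 3 gives continuum many logics with the same frames. Does every extension share its frames with either no other extension or continuum many, as in Blok's dichotomy for normal modal logics?
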